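\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{Undetected Errors of the Normalized Sum-Product Decoder\\ on Random Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unlike a bounded distance decoder, an iterative LDPC decoder never tests how far its output lies from the received vector, yet it is observed to detect nearly all of its errors. Bounds are derived here on its undetected error rate $P_u$, for all but a vanishing fraction of the $(d_v,d_c)$-regular codes of large length $n$, with $d_c>d_v\geq3$. The main bound is for a sum-product decoder whose check messages are smoothly saturated and scaled by at most $1/\sqrt{d_v-1}$, and which delivers a codeword only when every bit is decided with a fixed positive margin. For any limit $2\leq\ell\leq n^\gamma$ on the number of iterations, $P_u\leq\exp(-cn/(\log\ell)^A)$, where the positive constants $\gamma$, $c$ and $A$ do not depend on the noise level. This class is shown to contain decoders that have a positive noise threshold and for which every wrong codeword is an absorbing state. For the unscaled sum-product decoder and for min-sum, only a weaker bound is obtained, valid for $O(\log n)$ iterations.
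\end{abstract}

\section{Introduction}

A decoder that may refuse to answer is useful only if the answers it does give can be trusted. On a command link this must remain so when the signal fades or is buried in interference. The Bounded Distance (BD) decoder provides this protection through an explicit test, and Andrews and Dolinar \cite{AD} bounded its error rates as functions of the decoding radius. They also observed that an iterative LDPC decoder, which has no such test, behaves in much the same way, with the iteration limit playing the part of the radius. That iterative decoders seldom stop at a wrong codeword has long been known from simulation \cite{MacKay}. We ask how much of this protection provably survives when the number of iterations is large.

Three approaches to the question have been taken. The first is to add a test, such as a bound on the angle \cite{DAPD} or an outer cyclic redundancy check (CRC) \cite{Sauter}. The second is to follow the messages by density evolution \cite{RU}. Its deviation probabilities after $\ell$ iterations have the form $\exp(-ne^{-O(\ell)})$, and so are void beyond $O(\log n)$ iterations. Expansion arguments \cite{BM,KU} allow any number of iterations, but only at noise levels where decoding succeeds. The third is to scale the messages by less than $1/(d_v-1)$, which makes the iteration a contraction with a single fixed point \cite{FK,JP}.

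The decoder studied here is normalized sum-product \cite{YHB}, with a scale factor as large as $1/\sqrt{d_v-1}$, which is $0.707$ for $d_v=3$. We specify that its check messages saturate smoothly, and that it stops only at a codeword whose bits are all decided with a fixed margin. In this range the iteration need not be a contraction, and every codeword can capture it. We show that on a random regular code it nevertheless keeps the protection of a CRC of $cn/(\log\ell)^A$ bits, for up to $n^\gamma$ iterations and at every noise level. Thus the loss in the exponent is a power of $\log\ell$, where density evolution loses a factor exponential in $\ell$. No convergence of the messages is assumed or proved. We have not been able to obtain this bound for the unscaled decoder with a large saturation level, or for min-sum.

The proof hides a few parity checks at random and predicts the decoder's output without them, so that the hidden checks act as a CRC. Related stability arguments limit local algorithms \cite{GS} and shallow circuits \cite{LV}, and charging for side information by relative entropy is familiar in learning theory \cite{XR}. The difficulty here is that the decoder is not stable: a small bias in its messages may grow exponentially. We therefore simulate it with signed measures, weighted so as to cancel the bias. The weights are those of Horvitz and Thompson \cite{HT}, and a similar cancellation is used to mitigate errors in quantum circuits \cite{TBG}. Only a variance then has to be controlled, which leads to a square-root condition of the Kesten--Stigum type \cite{JM}.

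\section{Performance Bounds}
\label{sec:bounds}

The decoder may deliver the transmitted codeword, deliver another one, or fail. We write $P_u$ for the probability of the second outcome, and $P_w$ for the probability of the second or third. Here we bound $P_u$ as a function of the iteration limit $\ell$. Logarithms are natural unless a base is shown.

Fix $d_c>d_v\geq3$, and put $a=d_v-1$, $b=d_c-1$ and $K=ab$. There are $n$ variables with $d_v$ sockets each, and $m=nd_v/d_c$ checks with $d_c$ sockets each. The Tanner graph $G$ is a uniformly random matching of the two sets of sockets. An edge is named by its variable socket. Given input log-likelihood ratios $\lambda\in\mathbb{R}^n$, the decoder starts from $u_e^0=0$ and computes
\begin{equation}
v_e^t=\lambda_i+\sum_{f\neq e\text{ at }i}u_f^{t-1},\qquad
u_e^t=\phi\bigl(v_f^t: f\neq e\text{ at the check of }e\bigr),\qquad
\Lambda_i^t=\lambda_i+\sum_{f\text{ at }i}u_f^t, \label{eq:dec}
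\end{equation}
where $i$ is the variable of $e$, and
\[ \phi(v_1,\ldots,v_b)=2\alpha\artanh\Bigl(\beta\prod_{j=1}^b\tanh\frac{v_j}{2}\Bigr). \]
Here $0<\alpha\leq1$ is the scale factor, and $0<\beta<1$ limits the check messages to $|u|\leq U=2\alpha\artanh\beta$. Fix a margin $\mu>0$. The decoder stops at the first $t\leq\ell$ at which the signs of $\Lambda^t$ form a valid codeword and $\min_i|\Lambda_i^t|\geq\mu$, and delivers that codeword. If there is no such $t$, it fails. When $d_c$ is odd, all codewords are valid. When $d_c$ is even, the complement of a codeword is also a codeword, and we remove this ambiguity by calling valid only the codewords whose first bit is 0.

A few graphs must be excluded. For each $\kappa<1-1/d_v$ there is a $\delta>0$ such that, with probability $1-o(1)$, every set of $s\leq\delta n$ variables has at least $\kappa d_vs$ neighboring checks \cite{BM}, \cite[Theorem 2]{KU}. Take $\kappa=3/5$ and $\delta\leq1/d_c$. Each such nonempty set then meets some check exactly once, and so does not support a codeword. Let $\rho=\frac15\log_{d_c}n$. We call $G$ \emph{typical} if its minimum distance is at least $\delta n$, and at most $\sqrt n$ checks have a cycle in the ball of radius $\rho$ around them. A given ball contains a cycle with probability $O(d_c^{2\rho}/n)=O(n^{-3/5})$, so $G$ is typical with probability $1-o(1)$.

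In a typical graph, every nonzero valid codeword has weight between $\delta n$ and $(1-\delta)n$. The upper limit holds for even $d_c$ because the complement is a nonzero codeword, and for odd $d_c$ because every check has an edge carrying a 0. Define
\[ p_\ell(\lambda)=\Pr_G(G\text{ is typical, and on input }\lambda\text{ the decoder delivers a nonzero codeword}). \]

\begin{theorem}\label{th:main}
Suppose that $\alpha^2\beta^2(d_v-1)<1$, and let $A=20K$. There are $c,\gamma>0$ and $n_0$, depending only on $d_v,d_c,\alpha,\beta,\mu$, such that for $n\geq n_0$, $2\leq\ell\leq n^\gamma$ and every $\lambda\in\mathbb{R}^n$,
\[ p_\ell(\lambda)\leq\exp\Bigl(-\frac{cn}{(\log\ell)^A}\Bigr). \]
\end{theorem}

The second bound is much weaker, and is of the order that density evolution provides. It applies to every \emph{local} decoder. This means one whose tentative decision on bit $j$ at iteration $t$ depends only on $\lambda$ and on the edges of the checks within distance $2t-1$ of $j$, and which delivers its tentative decisions only if they form a valid codeword. Unscaled sum-product and min-sum are local, and no margin is required.

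\begin{theorem}\label{th:local}
There are $c>0$ and $n_0$, depending only on $d_v,d_c$, such that every local decoder has $p_\ell(\lambda)\leq\exp(-cnK^{-2\ell})$ for $n\geq n_0$, $1\leq\ell\leq\frac1{25}\log_{d_c}n$ and every $\lambda\in\mathbb{R}^n$.
\end{theorem}

On the AWGN channel with noise variance $\sigma^2$, let $\lambda_i=\psi(y_i)$ for any odd function $\psi$. This allows for clipping and for an incorrect estimate of $\sigma$. Changing the signs of $\lambda$ along a codeword changes the signs in (\ref{eq:dec}) in the same way, so we may suppose that the zero codeword is sent. Then $\lambda$ is independent of $G$, and the average of $P_u$ over typical graphs is at most $2\sup_\lambda p_\ell(\lambda)$ for large $n$.

A single code also serves at all noise levels. For fixed $\psi$, comparing Gaussian densities gives $P_u(\sigma)\leq eP_u(\sigma')$ whenever $\sigma\leq\sigma'\leq(1+1/n)\sigma$. Apply Markov's inequality on a grid of $O(n^2)$ values of $\sigma$. It follows that, for given $\psi$ and $\ell$ and under the hypotheses of Theorem \ref{th:main}, a fraction $1-o(1)$ of the graphs satisfy
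\[ P_u\leq\exp\Bigl(-\frac{cn}{2(\log\ell)^A}\Bigr)\qquad\text{simultaneously for all } e^{-n}\leq\sigma\leq e^{n}. \]

In the proofs, $\lambda$ is fixed and $n$ is large. The letters $C$ and $c$ denote positive constants that depend only on $d_v,d_c,\alpha,\beta,\mu$, and may change from line to line.

\subsection*{Hidden checks}

Hide each check independently with probability $\epsilon\leq1/2$, and let $H$ be the set of hidden checks. An edge is hidden if its check is. The \emph{view} $V$ consists of $H$ and the part of the matching that involves the other checks. An observer is given the view, together with a random \emph{hint} $Z$ drawn from a law $P_{Z|G,H}$. We say that the hint costs at most $D$ on a set $\mathcal A$ of graphs if there is a single kernel $Q_{Z|V}$ such that
\[ \E_H\,\mathrm{KL}(P_{Z|G,H}\,\|\,Q_{Z|V})\leq D\qquad\text{for all }G\in\mathcal A. \]

\begin{lemma}\label{lem:hide}
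Let $\epsilon\geq n^{-1/2}$, and let each $G\in\mathcal A$ have a designated codeword of weight between $\delta n$ and $(1-\delta)n$. Suppose that the observer, using a hint of cost at most $D$, labels each hidden edge with a bit. Suppose that for every $G\in\mathcal A$, the expected number of labels that differ from the codeword's bit on that edge is at most $\delta\epsilon m/100$. Then
\[ \Pr(G\in\mathcal A)\leq\exp(D-\delta^2\epsilon m/40). \]
\end{lemma}

\begin{proof}
We compare two laws for $(G,H,Z)$, in both of which $H$ is independent of $G$. Under $P$, the graph is uniform on $\mathcal A$ and $Z$ is the hint. Under $Q$, the graph is uniform on the whole ensemble and $Z$ is drawn from $Q_{Z|V}$. By the chain rule,
\[ \mathrm{KL}(P\|Q)\leq D-\log\Pr(G\in\mathcal A). \]
Let $\mathcal E$ be the event that $|H|\geq\epsilon m/2$, that the fraction $p$ of labels equal to 1 lies in $[\delta/2,1-\delta/2]$, and that at most $\delta|H|/4$ hidden checks have labels of odd parity.

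Under $P$, Chebyshev's inequality shows that with probability $1-o(1)$, we have $|H|=(1+o(1))\epsilon m$ and the fraction of hidden edges that carry a 1 is within $o(1)$ of the codeword's relative weight. With probability at least $3/4$, at most $\delta\epsilon m/25$ labels are wrong. A check with odd labels has a wrong label, so $P(\mathcal E)\geq1/2$.

Under $Q$, given $V$ and $Z$, the labeled edges are matched uniformly to the sockets of $H$. The labels on those sockets are therefore independent Bernoulli($p$) bits, conditioned on their sum being equal to its mean. That condition has probability at least $1/(nd_v+1)$. With independent bits, each check is odd with probability $(1-(1-2p)^{d_c})/2\geq\delta/2$. Hoeffding's inequality gives
\[ Q(\mathcal E)\leq(nd_v+1)\exp(-\delta^2\epsilon m/16). \]
The lemma follows from $\mathrm{KL}(P\|Q)\geq-P(\mathcal E)\log Q(\mathcal E)-\log2$.
\end{proof}

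The observer will recover the bit on a hidden edge from bits that lie some distance away. For an edge $e$ at variable $i$, let $R_0(e)=\{i\}$. Let $e'$ be the first edge at $i$ other than $e$, and let $R_{k+1}(e)$ be the union, with multiplicity, of $R_k(f)$ over the edges $f\neq e'$ at the check of $e'$. In any codeword, the bit on $e$ is the sum modulo 2 of the bits in $R_k(e)$.

For a given $k$ with $4k+2\leq\rho$, call a hidden edge \emph{isolated} if the ball of radius $\rho$ around its check is a tree, and no other hidden check is within distance $4k+2$ of its check. In that case $R_k(e)$ can be found from the view, and its members are at distance $2k+1$ from the check of $e$. In a typical graph,
\begin{equation}
\E(\text{number of hidden edges that are not isolated})\leq C\epsilon\bigl(\sqrt n+\epsilon K^{2k}n\bigr). \label{eq:isolated}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:local}]
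Let $\mathcal A$ be the set of typical graphs on which a nonzero codeword is delivered at a given iteration $t\leq\ell$. Take $k=\ell$, take $\epsilon=cK^{-2\ell}$ with $c$ small, and give no hint. If $e$ is isolated, the view determines the decisions on $R_\ell(e)$, and hence the bit on $e$. By (\ref{eq:isolated}), Lemma \ref{lem:hide} applies with $D=0$. Now sum over $t$.
\end{proof}

\subsection*{The message map}

From now on $\alpha^2\beta^2a<1$. Define $\theta<1$ by $\theta^2=\alpha\beta\sqrt a$, and rescale the messages as $x_e^t=u_e^t/2U$. By (\ref{eq:dec}), each $x_e^t$ is a function $F$ of $K$ messages of the previous iteration. This function depends on $b$ entries of $\lambda$, and maps $\mathbb{R}^K$ into $[-\frac12,\frac12]$.

Writing $p_j=\tanh^2(v_j/2)$ and $p=\prod_jp_j$, we have
\[ \sum_j\Bigl(\frac{\partial\phi}{\partial v_j}\Bigr)^2=\frac{\alpha^2\beta^2}{(1-\beta^2p)^2}\sum_j(1-p_j)^2\prod_{i\neq j}p_i\leq\alpha^2\beta^2, \]
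because $1-p_j\leq1-p$ and $\sum_j(1-p_j)\prod_{i\neq j}p_i\leq1-p$. Each $v_j$ contains $a$ of the $K$ messages. Hence
\begin{equation}
|\partial_jF|\leq\alpha\beta<1/\sqrt2,\qquad \sum_{j=1}^K(\partial_jF)^2\leq\theta^4. \label{eq:grad}
\end{equation}
If all arguments but one are fixed at real values, $F$ takes the form
\[ g(z)=(\alpha/U)\artanh\bigl(s\tanh(Uz+s')\bigr), \]
with $s,s'$ real and $|s|\leq\beta<1$. We call $g$ a \emph{section} of $F$. It is analytic, with $|g''|\leq C$, on a strip $|\mathrm{Im}\,z|<c$, uniformly in $s$ and $s'$.

Let $r$ be a large integer, to be chosen later, and put
\begin{equation}
q=r^2,\qquad B=(2q+2)^K,\qquad \epsilon=B^{-10}. \label{eq:param}
\end{equation}
Let $\mathcal P$ be the space of real polynomials of degree at most $q$, with the supremum norm $\|\cdot\|$ on $[-1,1]$ and the Chebyshev basis $T_0,\ldots,T_q$. For $f\in\mathcal P$, expand $f\circ F$ on $[-1,1]^K$ in products of Chebyshev polynomials, and keep the terms of degree at most $q$ in each variable:
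\begin{equation}
\tilde f(z_1,\ldots,z_K)=\sum_{\nu\in\{0,\ldots,q\}^K}f_\nu\prod_jT_{\nu_j}(z_j),\qquad |f_\nu|\leq2^K\|f\|. \label{eq:cheb}
\end{equation}
The next lemma says that almost nothing is lost in doing so.

\begin{lemma}\label{lem:cheb}
For large $r$, we have $|\tilde f-f\circ F|\leq\eta\|f\|$ on $[-1,1]^K$, where $\eta=e^{-cq}$.
\end{lemma}

\begin{proof}
Let $E_\omega$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh\omega$ and $\sinh\omega$. We use two classical facts of Bernstein (see \cite{Trefethen}). A polynomial $f\in\mathcal P$ is bounded by $e^{q\omega}\|f\|$ on $E_\omega$. A function that is analytic and bounded by 1 on $E_\omega$ has its $j$th Chebyshev coefficient bounded by $2e^{-j\omega}$.

For a section $g$ we have $g(x+iy)=g(x)+iyg'(x)+O(y^2)$. On $E_\omega$, therefore, $|\mathrm{Re}\,g|\leq\frac12+O(\omega^2)$ and $|\mathrm{Im}\,g|\leq\omega/\sqrt2+O(\omega^2)$. Since $\frac14+\frac1{2(0.9)^2}<1$, there is a fixed small $\omega$ for which every section maps $E_\omega$ into $E_{0.9\omega}$. Thus $|f\circ g|\leq e^{0.9q\omega}\|f\|$ on $E_\omega$, and truncation in any one variable changes $f\circ F$ by at most $Ce^{-0.1q\omega}\|f\|$. Each truncation has operator norm at most $2q+1$. Applying them in turn gives a total error of at most $CK(2q+1)^Ke^{-0.1q\omega}\|f\|$.
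\end{proof}

The \emph{computation tree} of depth $d$ for $(e,t)$ is obtained by unrolling the recursion back to iteration $\max(t-d,0)$. Each node $w$ is an edge together with an iteration number, and has a true value $x_w$. An internal node has a map $F_w$ and $K$ children, whose true values we write as $x_1,\ldots,x_K$. To its $j$th child we attach the linear map on $\mathcal P$ given by
\[ (A_jf)(z)=\tilde f(x_1,\ldots,x_{j-1},z,x_{j+1},\ldots,x_K). \]
If $w$ is a descendant of a node $o$, let $A_{o,w}$ be the result of applying these maps in order along the path from $o$ to $w$.

\begin{lemma}\label{lem:path}
For large $r$, every $0\leq i\leq2r$ and every $f\in\mathcal P$,
\[ \Bigl(\sum_{w\text{ at depth }i\text{ below }o}\|A_{o,w}f-f(x_o)\|^2\Bigr)^{1/2}\leq Cq^2\theta^{2i}\|f\|. \]
\end{lemma}

\begin{proof}
Let $g_w(z)$ be the value at $o$ when the value at $w$ is replaced by $z\in[-1,1]$, and all values off the path are true. By (\ref{eq:grad}), the change has size at most $2(\alpha\beta)^h$ after $h$ steps up the path. Let $s_h$ be the partial derivative for the next step, taken at the true values. The bound on $g''$ gives
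\[ |g_w(z)-x_o|\leq2\prod_{h=0}^{i-1}\bigl(|s_h|+C(\alpha\beta)^h\bigr). \]
Square this and sum over $w$, one level at a time from the bottom. By (\ref{eq:grad}), the sum over the children of any one node contributes a factor of at most $(\theta^2+C\sqrt K(\alpha\beta)^h)^2$. Since $\sum_h(\alpha\beta)^h$ converges, we obtain $\sum_w\|g_w-x_o\|^2\leq C\theta^{4i}$.

Markov's inequality for polynomials, $\|f'\|\leq q^2\|f\|$, now gives the claim with $f\circ g_w$ in place of $A_{o,w}f$. By Lemma \ref{lem:cheb}, these two functions differ by at most $((1+\eta)^i-1)\|f\|\leq2i\eta\|f\|$. There are at most $K^i$ nodes $w$, and $2i\eta K^{i/2}\leq\theta^{2i}$ because $\eta=e^{-cr^2}$.
\end{proof}

\subsection*{Unbiased estimates of the messages}

A message $x$ will be represented by the linear functional $[x]:f\mapsto f(x)$ on $\mathcal P$, and an estimate of it by a random linear functional $X$. The graph is fixed here, and the randomness comes from $H$ and from Gaussian noise introduced below. Define
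\[ \|X\|_*=\sup_{f\in\mathcal P,\ \|f\|\leq1}\bigl(\E X(f)^2\bigr)^{1/2}. \]
In this representation the message map becomes multilinear. With the coefficients of (\ref{eq:cheb}) for $F_w$, put
\[ M_w(X_1,\ldots,X_K)(f)=\sum_\nu f_\nu\prod_jX_j(T_{\nu_j}). \]
If $X_1,\ldots,X_K$ are independent, then
\begin{equation}
\|M_w(X_1,\ldots,X_K)\|_*\leq B\prod_j\|X_j\|_*. \label{eq:multi}
\end{equation}
By Lemma \ref{lem:cheb}, the deterministic correction $\Delta_w=[x_w]-M_w([x_1],\ldots,[x_K])$ has norm at most $\eta$. Let $\xi_w=0$ if the check of $w$ is hidden, and $\xi_w=1/(1-\epsilon)$ otherwise. The estimates are computed up a tree by
\begin{equation}
X_w=[0]+\xi_w\bigl(M_w(X_1,\ldots,X_K)+\Delta_w-[0]\bigr). \label{eq:rec}
\end{equation}

Call a computation tree \emph{clean} if the checks of its nodes are all distinct. For each edge $e$ and iteration $t\geq1$, we define three functionals, using the tree of depth $r$ for $(e,t)$.
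\begin{itemize}
\item $W_e^t$ is the result of (\ref{eq:rec}) when each leaf is given its true value $[x_w]$. If the tree is not clean, we put $W_e^t=[x_e^t]$ instead.
\item $Z_e^t=W_e^t+\sqrt\epsilon\,\Gamma_e^t$. Here $\Gamma_e^t(T_0)=0$, and the values $\Gamma_e^t(T_j)$ for $1\leq j\leq q$ are standard Gaussian variables, all independent of each other and of $H$. Note that $\|\Gamma_e^t\|_*\leq2\sqrt q$.
\item $\widehat W_e^t$ is the result of (\ref{eq:rec}) with the terms $\Delta_w$ omitted, when the leaves are given the values $Z^{t-r}$, or $[0]$ if $t\leq r$.
\end{itemize}
The observer can compute $\widehat W_e^t$ from the view and $Z^{t-r}$, because a hidden check returns $[0]$ whatever lies below it. The $Z_e^t$ will form the hint. The next lemma shows that they are accurate, and that each is almost predictable from earlier ones.

\begin{lemma}\label{lem:est}
For large $r$, we have $\|W_e^t-[x_e^t]\|_*\leq B^{-3}$. If the tree of depth $2r$ for $(e,t)$ is clean, then also $\|W_e^t-\widehat W_e^t\|_*\leq2\theta^r$.
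\end{lemma}

\begin{proof}
\emph{Accuracy.} Run (\ref{eq:rec}) on any clean tree of depth at most $2r$, starting from true values. Allow independent terms $\sqrt\epsilon\,\Gamma$ to be added at any fixed set of nodes. The children of $w$ are independent of each other and of $\xi_w$, and $\E\xi_w=1$. By induction, $X_w(1)=1$ and $\E X_w=[x_w]$. Put $Y_w=X_w-[x_w]$, and define $N_w$ by
\[ Y_w=\sum_{j=1}^KY_j\circ A_j+N_w, \]
where the sum is empty at a leaf. By multilinearity, $N_w$ consists of three parts:
\begin{enumerate}
\item the terms of $M_w([x_1]+Y_1,\ldots,[x_K]+Y_K)$ that contain at least two of the $Y_j$;
\item the term $(\xi_w-1)(M_w(X_1,\ldots,X_K)+\Delta_w-[0])$;
\item the Gaussian term, if there is one.
\end{enumerate}
The functional $N_w$ has mean zero and vanishes on constants, and the $N_w$ at any one depth are independent. For any node $o$, unrolling gives
\[ Y_o(f)=\sum_{i\geq0}\ \sum_{w\text{ at depth }i}N_w\bigl(A_{o,w}f-f(x_o)\bigr). \]
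Add variances within each depth using Lemma \ref{lem:path}, and use the triangle inequality across depths. This gives
\begin{equation}
\|Y_o\|_*\leq Cq^2\sum_{i\geq0}\theta^{2i}\max_{w\text{ at depth }i}\|N_w\|_*. \label{eq:unroll}
\end{equation}
Suppose inductively that $\|Y_w\|_*\leq B^{-3}$ at all nodes strictly below $o$. Since $\E(\xi_w-1)^2\leq2\epsilon$, (\ref{eq:multi}) shows that at $o$ and below,
\[ \|N_w\|_*\leq CB\cdot B^{-6}+CB\sqrt\epsilon+2\sqrt{q\epsilon}\leq CB^{-4}. \]
Then (\ref{eq:unroll}) gives $\|Y_o\|_*\leq Cq^2B^{-4}\leq B^{-3}$, because $K\geq6$ and $r$ is large. This completes the induction and proves the first claim.

\emph{Dependence on the leaves.} Now suppose that the tree of depth $2r$ is clean. On the tree of depth $r$, let $X$ be the solution of (\ref{eq:rec}) with true leaves, and let $X'$ be the solution with the leaves used for $\widehat W_e^t$. If $t\leq r$, they coincide. Otherwise $X'$ is the upper part of a solution on the tree of depth $2r$, with Gaussian terms added at depth $r$. The bound $B^{-3}$ therefore holds for both.

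Let $d_h$ be the largest value of $\|X_w'-X_w\|_*$ at height $h$ above the leaves, so that $d_0\leq B^{-3}$. Change the arguments in parts 1 and 2 of $N_w$ one at a time. By (\ref{eq:multi}), at height $h\geq1$,
\[ \|N_w'-N_w\|_*\leq CB(B^{-3}+\sqrt\epsilon)\,d_{h-1}\leq CB^{-2}d_{h-1}. \]
These differences, and the differences at the leaves, again have mean zero, vanish on constants, and are independent within each depth. The argument for (\ref{eq:unroll}) gives
\[ d_h\leq Cq^2\theta^{2h}B^{-3}+Cq^2B^{-2}\sum_{i=0}^{h-1}\theta^{2i}d_{h-1-i}. \]
For large $r$, induction yields $d_h\leq\theta^h$.

\emph{Omitting the corrections.} Let $\widehat X$ have the same leaves as $X'$, but be computed without the $\Delta_w$. Let $e_h$ be the largest value of $\|\widehat X_w-X'_w\|_*$ at height $h$. Then $e_0=0$, and (\ref{eq:multi}) gives $e_h\leq2\eta+CBe_{h-1}$ as long as $e_{h-1}\leq1$. Hence for all $h\leq r$,
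\[ e_h\leq\eta(CB)^r=\exp\bigl(-cr^2+O(r\log r)\bigr)\leq\theta^r. \]
At the root, $X=W_e^t$ and $\widehat X=\widehat W_e^t$, so the second claim follows.
\end{proof}

\subsection*{The undetected error rate}

We can now substitute these estimates into Lemma \ref{lem:hide}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a positive integer $k$ with $U(\alpha\beta)^k\leq\mu/4$. By Theorem \ref{th:local}, the first $k$ iterations contribute at most $e^{-cn}$ to $p_\ell(\lambda)$. Fix $t$ with $k<t\leq\ell$, and let $\mathcal A$ be the set of typical graphs on which a nonzero codeword is delivered at iteration $t$.

Take $r=\lceil r_0\log\ell\rceil$, where $r_0$ is a large constant. Then take $\gamma\leq1/4$ small enough that $4r+4k+2\leq\rho$ whenever $\ell\leq n^\gamma$. By (\ref{eq:param}), $\epsilon\geq c(\log\ell)^{-20K}$.

Let $\mathcal B$ be the set of edges whose check has a cycle in its ball of radius $\rho$. Then $|\mathcal B|\leq d_c\sqrt n$, and every other edge has a clean tree of depth $2r$. The hint consists of $\mathcal B$ and the numbers $Z_e^\tau(T_j)$, for all edges $e$, all $1\leq\tau\leq t-k$ and all $1\leq j\leq q$.

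\emph{Cost of the hint.} Let $Q_{Z|V}$ choose $\mathcal B$ uniformly among the edge sets of size at most $d_c\sqrt n$. Then, for $\tau=1,2,\ldots$, let it draw the $Z_e^\tau(T_j)$ as independent Gaussian variables of variance $\epsilon$. Their mean is $\widehat W_e^\tau(T_j)$ for $e\notin\mathcal B$, and 0 for $e\in\mathcal B$. Given $G$ and $H$, the true hint has independent Gaussian entries with the same variance and with means $W_e^\tau(T_j)$. By the chain rule and Lemma \ref{lem:est}, the cost is at most
\[ D=C\sqrt n\log n+\frac{\ell q}{2\epsilon}\bigl(4nd_v\theta^{2r}+4d_c\sqrt n\bigr). \]
For large $r_0$ we have $\ell\theta^r\leq1$, and $q\theta^r/\epsilon^2$ is as small as we please. Also $\ell\sqrt n\leq n^{3/4}$, while $q$ and $1/\epsilon$ are bounded by powers of $\log n$. Therefore $D\leq\delta^2\epsilon m/80$.

\emph{The labels.} The observer estimates $u_f^{t-k}$ by $\hat u_f=2UZ_f^{t-k}(T_1)$ if the edge $f$ is visible, and by 0 if it is hidden. Consider an isolated hidden edge $e$ and a variable $j\in R_k(e)$. Unrolling (\ref{eq:dec}) expresses $\Lambda_j^t$ as a function of the $d_vK^k$ messages $u_f^{t-k}$ that leave the checks at distance $2k+1$ from $j$. This function is determined by the view, and each of its partial derivatives is at most $(\alpha\beta)^k$ in magnitude. Among its arguments, only the one on $e$ belongs to a hidden edge.

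The observer substitutes the estimates into this function. If every other argument satisfies
\begin{equation}
|\hat u_f-u_f^{t-k}|\leq\frac{\mu}{4d_vK^k}, \label{eq:close}
\end{equation}
the result is within $U(\alpha\beta)^k+\mu/4\leq\mu/2$ of $\Lambda_j^t$. Because $|\Lambda_j^t|\geq\mu$, it then has the same sign. The observer labels $e$ with the sum of the resulting bits over $j\in R_k(e)$. A hidden edge for which this computation needs a hidden check is labeled 0.

The tree of depth $r$ below each of the other arguments $f$ does not contain the check of $e$. Thus $Z_f^{t-k}$ is independent of the event that $e$ is hidden. By Lemma \ref{lem:est} and Chebyshev's inequality, the probability that $e$ is hidden and isolated and that one of the required inequalities (\ref{eq:close}) fails is at most $C\epsilon(B^{-6}+\epsilon)$. Adding (\ref{eq:isolated}), the expected number of wrong labels is at most
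\[ C\epsilon\bigl(\sqrt n+(B^{-6}+\epsilon)n\bigr)\leq\delta\epsilon m/100 \]
for large $r_0$.

Lemma \ref{lem:hide} now gives $\Pr(G\in\mathcal A)\leq\exp(-\delta^2\epsilon m/80)$. Summing over $t\leq n^{1/4}$ completes the proof.
\end{proof}

\section{Examples}

For the $(3,6)$ ensemble, Theorem \ref{th:main} applies whenever $\alpha\leq1/\sqrt2$, however high the fixed saturation level. A decoder that always fails would also have a small $P_u$, so we check that the theorem covers decoders that correct errors, and that can be captured by wrong codewords. Write $S=2\artanh\beta$, and let $\lambda_i$ be $2y_i/\sigma^2$ clipped to $[-L,L]$.

\begin{proposition}\label{prop:ex}
Suppose that $a\alpha>1$, $L>a\alpha\log d_c$, $S\geq\mu$, and
\[ g=(a\alpha-1)S-L-a\alpha\log d_c>0. \]
\emph{(a)} For every received vector and every valid codeword, consider the states in which each $v_e$ has the codeword's sign and magnitude at least $S$. This set of states is invariant, and in it the decoder delivers that codeword.

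\noindent\emph{(b)} There are $\sigma_0>0$ and $C$ such that, for $\sigma\leq\sigma_0$ and $\ell\geq C\log\log n$, the ensemble average of $P_w$ tends to 0.
\end{proposition}

\begin{proof}
Constants may now depend on $L$. By symmetry, consider the zero codeword. The check rule satisfies $e^{-\phi/\alpha}\leq e^{-S}+\sum_je^{-v_j}$, so
\[ \phi\geq\alpha\bigl(\min(S,v_1,\ldots,v_b)-\log d_c\bigr). \]
Call $(S-v_e^t)^+$ the deficit of a message. It follows that a deficit is at most $(\Sigma-g)^+$, where $\Sigma$ is the sum of the $K$ deficits on which it depends. If all deficits vanish, then all $u_e>0$ and all $\Lambda_i\geq S$. This proves (a).

For (b), the same inequality gives a constant $t_0$ such that a deficit vanishes at iteration $t_0$ if all inputs within distance $2t_0$ equal $L$. Let $p=\Pr(\lambda_i\neq L)$, which tends to 0 with $\sigma$. Deficits are bounded, and one that is fed along a single path falls by $g$ at each step. Hence, for some constant $t_1$, a positive deficit requires two positive deficits at depth $t_1$ in its computation tree. A positive deficit at iteration $t_0+jt_1$ therefore requires $2^j$ of them at iteration $t_0$, in one of at most $C^{2^j}$ arrangements.

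With probability $1-o(1)$, no ball of radius $O(\log\log n)$ contains two cycles. A message then occurs at most twice at any depth of the tree, so at least $c2^j$ distinct inputs differ from $L$. The probability of a positive deficit on a given edge is thus at most $(Cp^c)^{2^j}$. This is at most $n^{-2}$ for small $p$, with $j$ the least integer such that $2^j\geq2\log n$. By that iteration, with probability $1-o(1)$, the decoder has delivered a codeword, and by Theorem \ref{th:local} it is the correct one.
\end{proof}

The hypotheses of both Theorem \ref{th:main} and Proposition \ref{prop:ex} hold for the $(3,6)$ ensemble with $\alpha=0.7$, $L=4$, $S=17$ and $\mu=1$. This decoder has a positive noise threshold, and for every received vector it has at least $2^{n/2-1}-1$ wrong codewords that would capture it. Nevertheless, on almost every graph, the probability that it delivers any of them in $n^\gamma$ iterations is at most $\exp(-n/(\log n)^{O(1)})$, at any given noise level.

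This exponent is best possible apart from the logarithmic factor. At fixed $\sigma$, with probability at least $e^{-O(n)}$, the inputs all have magnitude at least $\mu$ and carry the signs of a given wrong valid codeword. The decoder then delivers that codeword at the first iteration.

The results are asymptotic, and the power $A$ has not been optimized. They give no numerical guarantee for a code as short as the $(128,64)$ telecommand code considered in \cite{AD}, which is also not regular. It remains open whether the logarithmic factor can be removed, and whether a similar bound holds when $\alpha^2\beta^2(d_v-1)\geq1$.

\begin{thebibliography}{99}
\bibitem{AD} Andrews, Dolinar, ``Performance of the Bounded Distance Decoder on the AWGN Channel'', arXiv:1207.5850, 2012.
\bibitem{MacKay} MacKay, ``Good Error-Correcting Codes Based on Very Sparse Matrices'', IEEE Trans. Inf. Theory, 1999.
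\bibitem{DAPD} Dolinar, Andrews, Pollara, Divsalar, ``The Limits of Coding with Joint Constraints on Detected and Undetected Error Rates'', ISIT, 2008.
\bibitem{Sauter} Sauter, Kislal, Durisi, Liva, Matuz, Str\"om, ``Undetected Error Probability in the Short Blocklength Regime: Approaching Finite-Blocklength Bounds with Polar Codes'', arXiv:2503.02782, 2025.
\bibitem{RU} Richardson, Urbanke, \emph{Modern Coding Theory}, Cambridge University Press, 2008.
\bibitem{BM} Burshtein, Miller, ``Expander Graph Arguments for Message-Passing Algorithms'', IEEE Trans. Inf. Theory, 2001.
\bibitem{KU} Korada, Urbanke, ``Exchange of Limits: Why Iterative Decoding Works'', arXiv:0802.1327, 2008.
\bibitem{FK} Frey, Koetter, ``Exact Inference Using the Attenuated Max-Product Algorithm'', in \emph{Advanced Mean Field Methods}, MIT Press, 2001.
\bibitem{JP} Jian, Pfister, ``Convergence of Weighted Min-Sum Decoding via Dynamic Programming on Trees'', IEEE Trans. Inf. Theory, 2014.
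\bibitem{YHB} Yazdani, Hemati, Banihashemi, ``Improving Belief Propagation on Graphs with Cycles'', IEEE Commun. Letters, 2004.
\bibitem{GS} Gamarnik, Sudan, ``Limits of Local Algorithms over Sparse Random Graphs'', Annals of Probability, 2017.
\bibitem{LV} Lovett, Viola, ``Bounded-Depth Circuits Cannot Sample Good Codes'', Computational Complexity, 2012.
\bibitem{XR} Xu, Raginsky, ``Information-Theoretic Analysis of Generalization Capability of Learning Algorithms'', NeurIPS, 2017.
\bibitem{HT} Horvitz, Thompson, ``A Generalization of Sampling Without Replacement from a Finite Universe'', J. Amer. Statist. Assoc., 1952.
\bibitem{TBG} Temme, Bravyi, Gambetta, ``Error Mitigation for Short-Depth Quantum Circuits'', Phys. Rev. Letters, 2017.
\bibitem{JM} Janson, Mossel, ``Robust Reconstruction on Trees Is Determined by the Second Eigenvalue'', Annals of Probability, 2004.
\bibitem{Trefethen} Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.
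\end{thebibliography}

\end{document}
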